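# On the Convergence of Armijo Line Search for Dictionary Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dictionary update in the Bayesian dictionary learning algorithm of Joseph and Murthy uses an Armijo line search (ALS) to minimize a quadratic function over matrices with unit norm columns. Their main theorem states that the ALS iterates converge from every initial point. The existing proofs that we know rely on the Łojasiewicz gradient inequality, a substantial result of real analytic geometry. We give a short, complete proof that uses only calculus and undergraduate algebra. Each iterate is compared with a point that has the same cost and no larger gradient norm. A dimension count shows that these points can be divided into finitely many entrywise monotone sequences. The total length of the steps is then bounded by telescoping sums. The theorem follows with no additional assumption, and the length bound does not depend on the initial point.**

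***Index Terms*—Dictionary learning, Armijo line search, global convergence, algebraic dependence.**

## I. Introduction

Dictionary learning seeks a matrix whose columns represent a given collection of signals sparsely. Joseph and Murthy [1] approach this problem through sparse Bayesian learning and the expectation-maximization (EM) algorithm. Each of their M-steps contains a non-convex quadratic problem on a product of spheres, which they solve by Riemannian gradient descent with Armijo line search (ALS) [2]. Their main convergence result [1, Theorem 1] is that the whole sequence of ALS iterates converges, whatever the data, dimensions and initial point.

It is routine to show that the cost converges and that the squared step lengths are summable. The difficulty is that stationary points need not be isolated, so the iterates might drift forever along a continuum of them. Descent methods can behave in this way even for infinitely differentiable costs [3].

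The usual remedy is the Łojasiewicz gradient inequality [4]. The proof in [1] applies it through the framework of Attouch and Bolte [5]. The most direct route that we know is the argument of Absil, Mahony and Andrews [3], in the form given for retracted line searches by Schneider and Uschmajew [6, Section 2]. Recent work follows the same route [7]. These arguments are brief because the inequality is quoted. Its standard proofs use the theory of semianalytic and subanalytic sets [4], [8], o-minimal geometry [9], or resolution of singularities [10].

The closest work to ours is that of D'Acunto and Kurdyka [11]. They bound the length of a gradient trajectory by that of a *talweg*, which consists of points where the gradient norm is smallest on a level set. Kurdyka's lectures [12] also treat discrete trajectories, and further developments appear in [13], [14]. We take the idea of comparing with the talweg from this literature. What remains is to prove that suitable comparison points lie on a set of finite length, including when the cost is degenerate. Our contributions are the following:

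- *Comparison points by linear algebra:* We show that the entries of suitable comparison points, paired with their costs, satisfy one nonzero polynomial equation in two variables. The proof counts monomials and applies the Lagrange multiplier rule.
- *A self-contained convergence proof:* We deduce the full theorem from this equation by a telescoping argument. No gradient inequality is assumed or derived, and no lemma of [1] is used.

Section II describes the procedure. Section III states the results and compares the proof with earlier ones. The appendices contain the complete proofs.

**Notation:** For a matrix $\mathbf A$, we write $\mathbf A_j$ for its $j$th column and $\mathbf A_{ij}$ for its $(i,j)$th entry. The inner product is $\langle\mathbf A,\mathbf B\rangle=\mathsf{Tr}\{\mathbf A^{\mathsf T}\mathbf B\}$, with norm $\|\cdot\|$, and $\nabla$ is the Euclidean gradient. Constant functions count as monotone.

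## II. The Dictionary Update

### A. Optimization Problem

The feasible set is the compact set

$$
\mathbb O=\{\mathbf A\in\mathbb R^{m\times N}:\|\mathbf A_j\|=1,\ j=1,\dots,N\},
$$

and we put $n=mN$. The cost to be minimized is

$$
g(\mathbf A)=-\mathsf{Tr}\{\mathbf M\mathbf Y^{\mathsf T}\mathbf A\}+\tfrac12\mathsf{Tr}\{\mathbf A\mathbf S\mathbf A^{\mathsf T}\}. \tag{1}
$$

In [1], $\mathbf Y$ holds the training signals, $\mathbf M$ holds the posterior means of the sparse vectors, and $\mathbf S$ is the off-diagonal part of the sum of their posterior second moment matrices. These matrices are fixed during the update, so we omit the EM iteration index. We allow them to be arbitrary, with $\mathbf S$ symmetric.

The negative Riemannian gradient $\mathbf Z(\mathbf A)$ has columns

$$
\mathbf Z(\mathbf A)_j=-(\mathbf I-\mathbf A_j\mathbf A_j^{\mathsf T})\nabla g(\mathbf A)_j. \tag{2}
$$

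Its entries are polynomials in the entries of $\mathbf A$. A point $\mathbf A\in\mathbb O$ is *stationary* if $\mathbf Z(\mathbf A)=\mathbf 0$. Equivalently, $\mathbf Y\mathbf M^{\mathsf T}-\mathbf A\mathbf S=\mathbf A\mathbf L$ for a diagonal matrix $\mathbf L$, which is the relation in [1, Eq. (22)].

### B. Armijo Line Search (ALS)

Fix $\alpha>0$ and $\beta,c\in(0,1)$. Let $R_{\mathbf A}(\mathbf V)$ be the matrix obtained by normalizing the columns of $\mathbf A+\mathbf V$. Writing $\mathbf Z^{(u)}=\mathbf Z(\mathbf A^{(u)})$, the ALS procedure sets

$$
\mathbf A^{(u+1)}=R_{\mathbf A^{(u)}}(\tau_u\mathbf Z^{(u)}),\qquad u=0,1,\dots, \tag{3}
$$

where $\tau_u$ is the first of the numbers $\alpha,\alpha\beta,\alpha\beta^2,\dots$ for which

$$
g(\mathbf A^{(u)})-g(\mathbf A^{(u+1)})\ge c\,\tau_u\|\mathbf Z^{(u)}\|^2. \tag{4}
$$

## III. Convergence Analysis

### A. Convergence of the Iterates

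We first record the standard estimates for a backtracking method; compare [2], [15].

**Proposition 1** (Step estimates)**.** *There is a constant $\kappa>0$, depending only on $g$, such that for all $\mathbf A,\mathbf B\in\mathbb O$,*

$$
\left|g(\mathbf A)-g(\mathbf B)-\langle\mathbf Z(\mathbf A),\mathbf B-\mathbf A\rangle\right|\le\kappa\|\mathbf B-\mathbf A\|^2. \tag{5}
$$

*For any $\mathbf A^{(0)}\in\mathbb O$, every line search terminates, and*

$$
\|\mathbf A^{(u+1)}-\mathbf A^{(u)}\|\le\tau_u\|\mathbf Z^{(u)}\|,\qquad
\tau_u\ge\tau_{\min}:=\min\left\{\alpha,\frac{\beta(1-c)}{2\kappa}\right\}. \tag{6}
$$

*Proof.* See Appendix A. □

The next result supplies the comparison points. It is the step that needs $g$ to be a polynomial.

**Proposition 2** (Comparison points)**.** *There is a nonzero real polynomial $q(t,z)$, depending only on $g$, with the following property. For every $\mathbf A\in\mathbb O$, some $\mathbf B\in\mathbb O$ satisfies*

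$$
g(\mathbf B)=g(\mathbf A),\qquad
\|\mathbf Z(\mathbf B)\|\le\|\mathbf Z(\mathbf A)\|,\qquad
q(g(\mathbf B),\mathbf B_{ij})=0\ \text{ for all } i,j. \tag{7}
$$

*Proof.* See Appendix B. □

The equation $q(t,z)=0$ has finitely many monotone branches. Moreover, (4) and (5) show that each ALS step is at most a constant times the distance from its comparison point to *any* later one. We can therefore sum separately over comparison points that lie on the same branches. This gives the main result.

**Theorem 1** (Global convergence)**.** *For every $\mathbf A^{(0)}\in\mathbb O$, the ALS iterates converge to a stationary point. Moreover, there is a constant $C$, depending only on $g$, such that*

$$
\sum_{u=0}^{\infty}\|\mathbf A^{(u+1)}-\mathbf A^{(u)}\|\le C\,\frac{1+\alpha}{c}. \tag{8}
$$

*Proof.* See Appendix C. □

Some remarks on the scope of the theorem are in order.

- The first assertion is [1, Theorem 1], together with stationarity of the limit. The stationary points may be degenerate or non-isolated, and $\alpha$ need not be small.
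- Infeasible initial matrices are also allowed in [1]. Any first iterate produced from such a matrix has normalized columns, so the theorem applies from that iterate onward.
- Starting the backtracking at $\alpha\beta$, as in the pseudo-code of [1], only changes the value of $\alpha$.
- The proof works for every polynomial cost on $\mathbb O$, with $\kappa$ obtained from Taylor's theorem.
- The bound (8) is not stated in [1]. Uniform length bounds of this kind are known for Euclidean gradient flows and gradient descent through o-minimal methods [9], [11], [16].

### B. Comparison with Other Proofs

1. *Proofs through the gradient inequality.* The arguments in [1], [3], [6] combine step estimates like Proposition 1, a summation argument, and the Łojasiewicz inequality. We keep the first two ingredients. The third, together with the theory needed to prove it, is replaced by Proposition 2 and an elementary lemma on plane curves. The inequality also covers analytic costs and gives convergence rates. Our argument does neither, and neither is part of the theorem.

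2. *Proofs through the talweg.* For polynomials, the method of [11] uses transversality to obtain a curve in the generic case, and bounds its length by Bézout's theorem and the Cauchy–Crofton formula. We use none of these tools. We also need no quantifier elimination, curve selection, Puiseux expansion or Sard theorem. The comparison points need not depend continuously on the cost, and critical levels need no separate construction.

3. *Classical ingredients.* The count in Appendix B is the textbook argument for algebraic dependence. Perturbing a Lagrange system and passing to a limit is a familiar device in computational real algebraic geometry; see, for example, [17]. The lemma on plane curves is also classical, and its elimination step follows [18, Section 1.6]. Our contribution is the combination of these ingredients, each of which is proved below in the form needed.

## IV. Conclusions

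We proved that the ALS dictionary update converges globally, with total length bounded independently of the initial point. The proof rests on a count: the Lagrange expression for minimizing the gradient norm on a level set has $n$ components and $n+1$ degrees of freedom. This confines the comparison points to finitely many monotone branches. The alternating minimization procedure and the outer EM iteration of [1] are separate questions and are not treated here.

## Appendix A
## Proof of Proposition 1

*Proof.* Let $\zeta=\max_{\mathbb O}\|\nabla g\|$, so that $\|\mathbf Z\|\le\zeta$ on $\mathbb O$. Fix $\kappa>(\zeta+\|\mathbf S\|)/2$.

For $\mathbf A,\mathbf B\in\mathbb O$, put $\boldsymbol\Delta=\mathbf B-\mathbf A$. The unit norms give $\mathbf A_j^{\mathsf T}\boldsymbol\Delta_j=-\|\boldsymbol\Delta_j\|^2/2$. By (2), $\nabla g(\mathbf A)_j=-\mathbf Z(\mathbf A)_j+\nu_j\mathbf A_j$ with $|\nu_j|\le\zeta$. Expanding (1) therefore gives

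$$
g(\mathbf A)-g(\mathbf B)-\langle\mathbf Z(\mathbf A),\boldsymbol\Delta\rangle
=\frac12\sum_{j=1}^N\nu_j\|\boldsymbol\Delta_j\|^2-\frac12\mathsf{Tr}\{\boldsymbol\Delta\mathbf S\boldsymbol\Delta^{\mathsf T}\},
$$

which proves (5).

Now let $\mathbf Z=\mathbf Z(\mathbf A)$ and $\mathbf B=R_{\mathbf A}(\tau\mathbf Z)$ with $\tau>0$. Since $\mathbf Z_j\perp\mathbf A_j$, the vector $\mathbf A_j+\tau\mathbf Z_j$ has norm $\sqrt{1+\tau^2\|\mathbf Z_j\|^2}\ge1$. Normalization is thus projection onto the closed unit ball. It does not increase the distance to $\mathbf A_j$, and it moves the vector by at most $\tau^2\|\mathbf Z_j\|^2/2$. Hence

$$
\|\boldsymbol\Delta\|\le\tau\|\mathbf Z\|,\qquad
\|\boldsymbol\Delta-\tau\mathbf Z\|\le\tfrac12\tau^2\|\mathbf Z\|^2 .
$$

Substituting in (5) and using $\|\mathbf Z\|\le2\kappa$, we obtain

$$
g(\mathbf A)-g(\mathbf B)\ge\tau\|\mathbf Z\|^2-\tfrac12\tau^2\|\mathbf Z\|^3-\kappa\tau^2\|\mathbf Z\|^2
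\ge(1-2\kappa\tau)\,\tau\|\mathbf Z\|^2 .
$$

So every $\tau\le(1-c)/(2\kappa)$ passes the test (4), and (6) follows. □

## Appendix B
## Proof of Proposition 2

*Proof.* Let $h(\mathbf B)=\|\mathbf Z(\mathbf B)\|^2$, which is a polynomial. For $\mathbf B\in\mathbb O$, a real diagonal $N\times N$ matrix $\mathbf L$, and $\lambda\in\mathbb R$, define

$$
\boldsymbol\Phi(\mathbf B,\mathbf L,\lambda)=\nabla h(\mathbf B)+\lambda\nabla g(\mathbf B)+\mathbf B\mathbf L .
$$

*Step 1: A polynomial identity.* Fix $(i,j)$. Consider the following $n+2$ polynomials in $(\mathbf B,\mathbf L,\lambda)$: the $n$ entries of $\boldsymbol\Phi$, the cost $g(\mathbf B)$, and the entry $\mathbf B_{ij}$. Let $d$ bound their degrees. For a positive integer $D$, form the $D^{n+2}$ products of their powers with exponents in $\{0,\dots,D-1\}$. Each product has degree less than $(n+2)dD$.

On $\mathbb O$, we may replace $\mathbf B_{1k}^2$ by $1-\sum_{l>1}\mathbf B_{lk}^2$ for any $k$, and this does not increase the degree. After repeated replacements, each of the $N$ variables in the first row of $\mathbf B$ has exponent $0$ or $1$ in every monomial. The number of other variables is $(n-N)+N+1=n+1$. As functions on the domain of $\boldsymbol\Phi$, the products therefore lie in a vector space of dimension at most

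$$
2^N\big((n+2)dD\big)^{n+1}.
$$

For large $D$, this is less than $D^{n+2}$, so the products are linearly dependent. In other words, there is a nonzero polynomial $Q_{ij}$ in $n+2$ variables such that $Q_{ij}(\boldsymbol\Phi,g(\mathbf B),\mathbf B_{ij})=0$ throughout the domain. The nonzero polynomial $Q=\prod_{i,j}Q_{ij}$ then satisfies

$$
Q\big(\boldsymbol\Phi(\mathbf B,\mathbf L,\lambda),\,g(\mathbf B),\,\mathbf B_{ij}\big)=0 \tag{9}
$$

throughout the domain, for all $i,j$.

*Step 2: The choice of $q$.* Choose $\mathbf W\in\mathbb R^{m\times N}$ such that $Q(\mathbf W,t,z)$ is not the zero polynomial in $(t,z)$. Then $Q(\varepsilon\mathbf W,t,z)$ is a nonzero polynomial in $(\varepsilon,t,z)$. Factoring out the largest possible power of $\varepsilon$ gives

$$
Q(\varepsilon\mathbf W,t,z)=\varepsilon^{r}\,\tilde q(\varepsilon,t,z),\qquad
q(t,z):=\tilde q(0,t,z)\not\equiv0, \tag{10}
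$$

where $r\ge0$ and $\tilde q$ is a polynomial. These choices depend only on $g$.

*Step 3: The choice of $\mathbf B$.* Given $\mathbf A\in\mathbb O$ and $\varepsilon>0$, let $\mathbf B^\varepsilon$ minimize

$$
h(\mathbf B)+\frac{(g(\mathbf B)-g(\mathbf A))^2}{\varepsilon}-\varepsilon\langle\mathbf W,\mathbf B\rangle \tag{11}
$$

over the compact set $\mathbb O$. By the Lagrange multiplier rule on each sphere, each column of the gradient of (11) at $\mathbf B^\varepsilon$ is a multiple of the corresponding column of $\mathbf B^\varepsilon$. Thus $\boldsymbol\Phi(\mathbf B^\varepsilon,\mathbf L,\lambda)=\varepsilon\mathbf W$ for some diagonal $\mathbf L$, with $\lambda=2(g(\mathbf B^\varepsilon)-g(\mathbf A))/\varepsilon$. Equations (9) and (10) now give

$$
\tilde q\big(\varepsilon,g(\mathbf B^\varepsilon),\mathbf B^\varepsilon_{ij}\big)=0\quad\text{for all }i,j. \tag{12}
$$

The multipliers do not appear in (12), so we need no bound on them.

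Every point of $\mathbb O$ has norm $\sqrt N$. Comparing the values of (11) at $\mathbf B^\varepsilon$ and $\mathbf A$, we get

$$
h(\mathbf B^\varepsilon)+\frac{(g(\mathbf B^\varepsilon)-g(\mathbf A))^2}{\varepsilon}
\le h(\mathbf A)+2\varepsilon\sqrt N\,\|\mathbf W\|. \tag{13}
$$

Let $\varepsilon\to0$ along a sequence for which $\mathbf B^\varepsilon$ converges to some $\mathbf B\in\mathbb O$. Both terms on the left of (13) are nonnegative, so $g(\mathbf B)=g(\mathbf A)$ and $h(\mathbf B)\le h(\mathbf A)$. Passing to the limit in (12) gives the last assertion of (7). □

## Appendix C
## Proof of Theorem 1

We need one classical fact about polynomials in two variables.

**Lemma 1** (Monotone branches)**.** *Let $q(t,z)$ be a nonzero real polynomial. There are a finite set $E\subset\mathbb R$ and finitely many monotone functions $\phi_1,\dots,\phi_J$, each defined on an interval, such that every real solution of $q(t,z)=0$ with $t\notin E$ satisfies $z=\phi_k(t)$ for some $k$.*

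*Proof.* By treating the factors separately, we may assume that $q$ is irreducible over $\mathbb R$. If $q$ involves only one variable, its zero set is a finite union of lines $t=\text{const}$ or $z=\text{const}$, and the claim is clear.

Otherwise, the partial derivatives $q_t$ and $q_z$ are nonzero and have lower degree than $q$, so $q$ does not divide $q_tq_z$. By Gauss's lemma, $q$ and $q_tq_z$ are coprime in $\mathbb R(t)[z]$. Applying Euclid's algorithm and clearing denominators gives polynomials $a(t,z)$, $b(t,z)$ and $\rho(t)\not\equiv0$ such that

$$
a\,q+b\,q_tq_z=\rho(t).
$$

Let $E$ consist of the real roots of $\rho$ and those of the leading coefficient of $q$ as a polynomial in $z$.

Let $I$ be one of the finitely many open intervals that make up $\mathbb R\setminus E$. For $t\in I$, we have $q_tq_z\ne0$ at every real root of $q(t,\cdot)$. By the implicit function theorem, each such root continues uniquely and smoothly to nearby values of $t$. The roots are locally bounded, since the leading coefficient does not vanish. Hence no other roots appear nearby, as they would accumulate at one of the given roots and contradict uniqueness.

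The number of real roots is therefore constant on $I$. Listed in increasing order, they are smooth functions of $t$. Each has the nowhere vanishing derivative $-q_t/q_z$, and so is monotone. □

### A. Proof of Theorem 1

*Proof.* Put $t_u=g(\mathbf A^{(u)})$ and $s_u=\tau_u\|\mathbf Z^{(u)}\|$. We bound $\sum_u s_u$, and for this purpose consider only indices with $\mathbf Z^{(u)}\ne\mathbf 0$. By (4), $t_u$ is strictly decreasing along these indices. For each of them, let $\mathbf B^{(u)}$ be a comparison point for $\mathbf A^{(u)}$ given by Proposition 2.

*Step 1: Comparison with any later point.* Let $u<v$ and $\delta=\|\mathbf B^{(v)}-\mathbf B^{(u)}\|$. By (4), (5) and (7),

$$
c\,s_u\|\mathbf Z^{(u)}\|\le t_u-t_{u+1}\le t_u-t_v
=g(\mathbf B^{(u)})-g(\mathbf B^{(v)})\le\|\mathbf Z^{(u)}\|\,\delta+\kappa\delta^2 .
$$

If $\delta\le s_u$, then $\delta\le\alpha\|\mathbf Z^{(u)}\|$, and dividing by $c\|\mathbf Z^{(u)}\|$ gives

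$$
s_u\le\frac{1+\kappa\alpha}{c}\,\|\mathbf B^{(v)}-\mathbf B^{(u)}\|. \tag{14}
$$

If $\delta>s_u$, then (14) holds because its constant exceeds $1$.

*Step 2: Telescoping.* Apply Lemma 1 to the polynomial $q$ of Proposition 2. At most $|E|$ indices have $t_u\in E$. For every other index $u$, choose labels $k_{ij}\in\{1,\dots,J\}$ such that $\mathbf B^{(u)}_{ij}=\phi_{k_{ij}}(t_u)$ for all $i,j$. Group together the indices with the same array of labels. There are at most $J^n$ groups.

Let $u_1<u_2<\cdots$ be the indices in one group. Since $t_{u_l}$ decreases with $l$, each entry of $\mathbf B^{(u_l)}$ is a monotone sequence in $[-1,1]$. Summing over consecutive members of the group gives

$$
\sum_l\|\mathbf B^{(u_{l+1})}-\mathbf B^{(u_l)}\|
\le\sum_{i,j}\sum_l\left|\mathbf B^{(u_{l+1})}_{ij}-\mathbf B^{(u_l)}_{ij}\right|\le2n. \tag{15}
$$

Inequalities (14) and (15) account for all indices except the last member of each finite group and those with $t_u\in E$. Each of these satisfies $s_u\le\alpha\zeta$, where $\zeta=\max_{\mathbb O}\|\nabla g\|$. Consequently,

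$$
\sum_u s_u\le 2nJ^n\,\frac{1+\kappa\alpha}{c}+(J^n+|E|)\,\alpha\zeta .
$$

By (6), this proves (8). The iterates therefore form a Cauchy sequence and converge to some $\mathbf A^*\in\mathbb O$. Finally, $\|\mathbf Z^{(u)}\|\le s_u/\tau_{\min}\to0$, so $\mathbf Z(\mathbf A^*)=\mathbf 0$ by continuity. □
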